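\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Enever}{\mathcal{E}_{\mathrm{never}}}
\newcommand{\Elupi}{\mathcal{E}_{\mathrm{lupi}}}
\newcommand{\Ealways}{\mathcal{E}_{\mathrm{always}}}

\title{The Minimax Value of Privileged Labels\\ in Overlapping Gaussian Mixtures}
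\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Learning Using Privileged Information} (LUPI) rests on the promise that features seen only in training can turn a learning rate of $N^{-1/2}$ into $N^{-1}$. Bokov, Schmitt, Dunjko and Wang asked how much such features could be worth to \emph{any} algorithm. Their first test case is a Gaussian mixture whose cluster labels are privileged. We answer the question for overlapping mixtures in high dimension. Given $N$ labelled examples from $k$ unit-variance clusters with bounded means in $\R^d$, the minimax excess log-loss of the deployed, label-free density is of order
\[
\frac dN+\min\Bigl\{\frac{\sqrt{kd}}{N},\frac{kd^2}{N^2}\Bigr\}
+\min\Bigl\{\frac{k\sqrt d}{N^{3/2}},\frac{(kd)^{4/3}}{N^2}\Bigr\}
+\frac{k^{3/2}\sqrt d}{N^2}.
\]
This holds up to constants, with no logarithmic factors, whenever $k,d\le N$ and $k$ is at most polynomial in $d$. All six regimes occur. Without labels the risk is of order $\sqrt{d/N}$ as soon as $k\ge\sqrt{N/d}$. For $\sqrt{N/d}\le k\le\sqrt N$, labels therefore square the minimax risk, from $\sqrt{d/N}$ to $d/N$. The gain does not require that the privileged model itself be learnable, and it occurs although the log-partition gap proposed as an indicator of utility is never positive.
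\end{abstract}

\section{Introduction}

A training set often records where each example came from: the patient, the device or the production batch. The deployed model receives no such record and has to describe the pooled population. The record is then privileged information (PI) in the sense of Vapnik and Vashist~\citep{vapnik}. It is not obvious that it should be kept. If the sources are easy to tell apart, the record can be reconstructed from the data. If they overlap heavily, it appears to describe distinctions that the deployed model does not need.

Bokov et al.~\citep{bokov} argue that the value of PI should be a property of the learning problem, independent of any algorithm. They compare a \emph{never-PI} learner with an \emph{always-PI} oracle, and they obtain a LUPI learner from the oracle through a deployment map. They propose the difference $\Delta Z$ of two log-partition functions as an indicator of utility. Their first case study is a Gaussian mixture with privileged cluster labels, in which deployment sums out the label. For this model they report a correlation between $\Delta Z$ and the test gain, and they leave the quantitative prediction of the achievable gain open.

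An answer that is independent of the algorithm needs lower bounds on all learners, with and without PI, and learners that meet them. We give such an answer for mixtures of many overlapping Gaussians. Labels turn out to be worth a polynomial factor in the sample size. The usual explanation of LUPI, that a privileged teacher learns quickly and passes on its rate, does not account for this: here the teacher's problem is the hardest of the three. What the labels do is make the errors in different clusters independent, so that deployment averages them out.

Our contributions are:
\begin{itemize}
\item We determine the minimax risk of the deployed density with privileged labels, up to constants, jointly in the number of clusters, the dimension and the sample size (Theorem~\ref{thm:main}).
\item We construct a single learner that attains this risk in all regimes (Theorem~\ref{thm:upper}). We also construct a single family of hard mixtures, built from random multilinear maps, that accounts for every term beyond $d/N$ (Theorem~\ref{thm:lower}).
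\item We deduce that labels accelerate the minimax rate from $\sqrt{d/N}$ to $d/N$, and that they never do more than square it (Corollary~\ref{cor:square}). When clusters contain only about $s$ examples each, a labelled example is worth $s$, $s^2$ or $s^3$ unlabelled ones, with transitions at $d=N^{1/3}$ and $d=N^{1/5}$ (Corollary~\ref{cor:exchange}).
\end{itemize}

\section{Background}

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. The standard Gaussian density on $\R^d$ is $\varphi$. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le\KL$. Logarithms are natural.

\subsection{Learning Using Privileged Information}

The acceleration from $N^{-1/2}$ to $N^{-1}$ was the original motivation for LUPI~\citep{vapnik}. It was studied for privileged empirical risk minimization in~\citep{pechyony} and used to explain distillation in~\citep{lopezpaz}. Sharoni and Sabato~\citep{sharoni} showed that the capacity argument for privileged risk minimization is more limited than had been claimed. Efficiency gains over least squares are known for privileged time series~\citep{karlsson,jung}. Jung and Johansson~\citep{jung} point to the lack of a theory in which a lower bound without PI exceeds an upper bound with it.

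The relative value of labelled and unlabelled data in a fixed mixture is a classical topic~\citep{castelli}. In a fixed regular model, an auxiliary training variable changes the constant in a risk of order $1/N$, by an amount expressed through Fisher information matrices~\citep{imori}. Those expansions require every cluster to be estimated accurately. In much of our range, no cluster mean can be estimated consistently.

\subsection{Density Estimation for Gaussian Mixtures}

Without labels, mixtures of $k$ spherical Gaussians are learnable in total variation from $\widetilde O(kd/\varepsilon^2)$ examples, which is nearly optimal for unrestricted means~\citep{ashtiani}. For bounded means and \emph{fixed} $k$, Doss et al.~\citep{doss} proved that the minimax squared Hellinger risk is of order $d/N$, with constants depending on $k$. For \emph{fixed} $d$ and arbitrary sub-Gaussian mixing laws it is of order $(\log N)^d/N$~\citep{kim,wangli}. In these last two settings labels can save only a constant or a polylogarithmic factor. Their polynomial value appears when $k$ and $d$ both grow.

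Labels split a sample into groups with a common mean. Grouped data have been used to identify nonparametric mixtures~\citep{vandermeulen}, to learn a population of scalar parameters in Wasserstein distance~\citep{tian,vinayak}, and in meta-learning~\citep{kong}. We are not aware of an earlier determination of the minimax risk for the mixture density from labelled data when $k$ and $d$ grow.

\section{Minimax Analysis of Privileged Labels}

We first fix the model and bound the two endpoints. We then state the main theorem, and describe the learner and the hard instances behind it.

\subsection{Basic assumptions}

A parameter $\theta=(w_j,\mu_j)_{j\le k}$ consists of a probability vector $w$ and means $\mu_j\in\R^d$. As in~\citep{bokov}, the privileged hypothesis is the joint density of an example $x$ and its label $z\in\{1,\dots,k\}$. The deployment map $T$ sums out the label:
\[
p^*_\theta(x,z)=w_z\,\varphi(x-\mu_z),\qquad
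p_\theta(x)=[Tp_\theta^*](x)=\sum_{j=1}^k w_j\,\varphi(x-\mu_j).
\]

\begin{assumption}[Overlapping clusters]\label{ass:overlap}
All means lie in the ball $\Ball=\{u\in\R^d:|u|\le R\}$, where $R>0$ is fixed. The weights are arbitrary. We denote this parameter set by $\Theta$.
\end{assumption}

\begin{assumption}[High dimension]\label{ass:dim}
There is a fixed $A\ge1$, which may be arbitrarily large, such that $k\le d^A$.
\end{assumption}

Assumption~\ref{ass:overlap} and the conditions $1\le k,d\le N$ are in force throughout. Assumption~\ref{ass:dim} is needed only for lower bounds. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $R$ in upper bounds, and only on $(R,A)$ in lower bounds.

Let $S^*=((X_i,Z_i))_{i\le N}$ be i.i.d.\ from $p_\theta^*$, and let $S=(X_i)_{i\le N}$. Under log-loss the excess test risk is a KL divergence. The three minimax excess risks are
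\begin{align*}
\Enever&=\inf_{\hat p(S)}\ \sup_{\theta\in\Theta}\ \E\,\KL(p_\theta\Vert\hat p),&&\text{(labels never seen)}\\
\Elupi&=\inf_{\hat p(S^*)}\ \sup_{\theta\in\Theta}\ \E\,\KL(p_\theta\Vert\hat p),&&\text{(labels in training only)}\\
\Ealways&=\inf_{\hat p^*(S^*)}\ \sup_{\theta\in\Theta}\ \E\,\KL(p^*_\theta\Vert\hat p^*).&&\text{(labels also at test time)}
\end{align*}
The infima range over all density estimators. Every lower bound below is proved for the smaller loss $H^2$, so the rates hold for both losses.

\subsection{The two endpoints}

The following bounds serve as baselines. They are not the main claim of this paper, but we prove them to keep the comparison self-contained.

\begin{proposition}[Endpoint risks]\label{prop:endpoints}
We have $\Ealways\gtrsim\min\{1,kd/N\}$. Under Assumption~\ref{ass:dim},
\[
\min\Bigl\{\frac{kd}N,\sqrt{\frac dN}\Bigr\}\lesssim\Enever\lesssim
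\min\Bigl\{\frac{kd\log(3N)}N,\sqrt{\frac dN}\Bigr\}.
\]
In particular, $\Enever\asymp\sqrt{d/N}$ whenever $k\ge\sqrt{N/d}$.
\end{proposition}
\begin{proof}
See Sec.~\ref{proof:endpoints}.
\end{proof}

Data processing gives $\Elupi\le\Ealways$. Proposition~\ref{prop:endpoints} shows that this inequality can never certify a gain of more than a constant factor over the never-PI learner.

\subsection{The value of the labels}

Define $\Psi=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where
\begin{equation}\label{eq:psi}
\Psi_1=\frac dN,\quad
\Psi_2=\min\Bigl\{\frac{\sqrt{kd}}{N},\frac{kd^2}{N^2}\Bigr\},\quad
\Psi_3=\min\Bigl\{\frac{k\sqrt d}{N^{3/2}},\frac{(kd)^{4/3}}{N^2}\Bigr\},\quad
\Psi_4=\frac{k^{3/2}\sqrt d}{N^2}.
\end{equation}

\begin{theorem}[Minimax risk with privileged labels]\label{thm:main}
For all $1\le k,d\le N$ we have $\Elupi\lesssim\Psi$. Under Assumption~\ref{ass:dim},
\[
\Elupi\asymp\Psi .
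\]
\end{theorem}
\begin{proof}
See Sec.~\ref{proof:main}.
\end{proof}

\paragraph{Proof idea.} The deployed density depends on $\theta$ only through the mixing measure $G=\sum_jw_j\delta_{\mu_j}$. The terms $\Psi_1,\Psi_2,\Psi_3$ arise from the first, second and third moment tensors of $G$, and $\Psi_4$ arises from all the higher ones. The upper bound follows from Theorem~\ref{thm:upper}. The lower bound follows from Theorem~\ref{thm:lower}, once we choose the least favourable cluster size for each order.

\begin{remark}
Each of the six monomials in~\eqref{eq:psi} is the rate somewhere. For $N^{5/7}\le k\le N$ they appear one after another as the dimension grows; see Table~\ref{tab:phases}.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Dimension & Order of $\Psi$ & Hardest moment\\
\hline
$d\le k^{1/5}$ & $k^{3/2}d^{1/2}/N^2$ & fourth or higher\\
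$k^{1/5}\le d\le(N^3/k^2)^{1/5}$ & $(kd)^{4/3}/N^2$ & third\\
$(N^3/k^2)^{1/5}\le d\le N^{1/3}$ & $k\,d^{1/2}/N^{3/2}$ & third\\
$N^{1/3}\le d\le(N^2/k)^{1/3}$ & $kd^2/N^2$ & second\\
$(N^2/k)^{1/3}\le d\le k$ & $(kd)^{1/2}/N$ & second\\
$k\le d\le N$ & $d/N$ & first\\
\hline
\end{tabular}
\caption{The regimes of Theorem~\ref{thm:main} for $N^{5/7}\le k\le N$. Under Assumption~\ref{ass:dim}, the risk without labels is of order $\sqrt{d/N}$ in every row.}
\label{tab:phases}
\end{table}

\subsection{A learner that realizes the value}

For a finite signed measure $\Delta$ on $\Ball$, let $p_\Delta=\Delta*\varphi$ and $M_m(\Delta)=\int u^{\otimes m}\Delta(\dif u)$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K(u,v)=e^{2\ip uv}$ on $\R^d$. We identify $\Delta$ with $\int K(u,\cdot)\Delta(\dif u)\in\mathcal H_K$. Then $\ip f\Delta_K=\int f\dif\Delta$ for $f\in\mathcal H_K$, and
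\[
\|\Delta\|_K^2=\iint e^{2\ip uv}\Delta(\dif u)\Delta(\dif v)=\sum_{m\ge0}\frac{2^m}{m!}|M_m(\Delta)|^2 .
\]
Comparisons between divergences and moments are a standard tool for Gaussian mixtures~\citep{wuyang,doss}. We need a version whose constants depend on neither $k$ nor $d$.

\begin{lemma}[Moments control the deployed loss]\label{lem:moments}
For probability measures $G,G'$ on $\Ball$ and every $m\ge1$,
\[
\frac{|M_m(G-G')|^2}{4\cdot3^m\,m!\,e^{R^2/2}}\le H^2(p_G,p_{G'})\le\KL(p_G\Vert p_{G'})\le e^{5R^2/2}\,\|G-G'\|_K^2 .
\]
\end{lemma}
\begin{proof}
See Sec.~\ref{proof:moments}.
\end{proof}

In the rest of this subsection we condition on the labels, and $k$ denotes the number of labels that occur. Cluster $j$ has size $n_j\ge1$ and sample mean $y_j$. The $y_j\sim\Normal(\mu_j,I/n_j)$ are independent, and
\[
F_j(v)=\exp\bigl(2\ip{y_j}v-2|v|^2/n_j\bigr)
\]
is an unbiased estimate of $K(\mu_j,v)$.

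\begin{definition}[Smallest-first projection]\label{def:learner}
Let $\bar s$ be the least power of two with $\bar s\ge N/k$. For $s=1,2,4,\dots,\bar s$ define the strata
\[
J_s=\{j:s\le n_j<2s\}\quad(s<\bar s),\qquad J_{\bar s}=\{j:n_j\ge\bar s\}.
\]
Let $\eta_s$ be the fraction of the sample that lies in the clusters of $J_1\cup J_2\cup\dots\cup J_s$. For $j\in J_s$ put
\[
U_j=\min\{F_j,\Lambda_s\},\qquad \Lambda_s=e^{2R^2+2R}\bigl(1+s^{-1}\sqrt{k/d}\bigr).
\]
Start from $\hat G_{1/2}=0$. For $s=1,2,4,\dots,\bar s$, let $\hat G_s$ minimize
\begin{equation}\label{eq:objective}
\|G'-\hat G_{s/2}\|_K^2-2\int\sum_{j\in J_s}\frac{n_j}N\,U_j\dif G'
\end{equation}
over nonnegative measures $G'$ on $\Ball$ of mass $\eta_s$. Output $\hat G=\hat G_{\bar s}$ and deploy $p_{\hat G}$.
\end{definition}

The objective is strictly convex and weakly continuous on a weakly compact convex set. Its minimizer is therefore unique and continuous in the $y_j$. The only input besides the data is $R$.

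\begin{theorem}[Risk of the learner]\label{thm:upper}
For all means $\mu_1,\dots,\mu_k\in\Ball$ and all sizes $n_j\ge1$ with $\sum_jn_j=N$,
\[
\E\,\Bigl\|\hat G-\sum_j\frac{n_j}N\delta_{\mu_j}\Bigr\|_K^2\lesssim\Psi .
\]
\end{theorem}
\begin{proof}
See Secs.~\ref{proof:noise} and~\ref{proof:upper}.
\end{proof}

\paragraph{Proof idea.} Expand the noise in $F_j$ in Hermite polynomials. The low orders are small in $\mathcal H_K$ once they are averaged over clusters. The high orders need not be, but after clipping they are small uniformly on $\Ball$. Projecting onto measures of mass $\eta_s$ charges them only $\eta_s$ times their supremum. This is the argument behind the rates for convex aggregation and nuclear-norm estimation~\citep{tsybakov03,klt}. The order at which we split is a choice in the analysis, so the learner adapts to it. Small clusters are the noisiest, which is why they are projected first, while $\eta_s$ is still small. Each step starts from the previous estimate. As in projected stochastic approximation~\citep{nemirovski}, the \emph{squared} errors then add, and no logarithm is lost.

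\subsection{Mixtures that limit the value}

\begin{theorem}[Lower bound of order $m$]\label{thm:lower}
Let Assumption~\ref{ass:dim} hold. For each integer $m\ge2$ there are constants $c_m>0$ and $d_m$, depending only on $(m,R,A)$, with the following property. If $k\ge d\ge d_m$, and a real number $s$ satisfies
\begin{equation}\label{eq:lowercond}
1\le s\le N/k,\qquad ks^m/d\le c_m\min\{d^{m-1},k\}^2,
\end{equation}
then $\Elupi\ge c_m\,\Psi_4\,s^{2-m/2}$.
\end{theorem}
\begin{proof}
See Secs.~\ref{proof:info} and~\ref{proof:lower}.
\end{proof}

\paragraph{Proof idea.} We use clusters of expected size $s$ with means proportional to
\[
\bigl(a_1,\dots,a_{m-1},\,B(a_1\otimes\dots\otimes a_{m-1})\bigr).
\]
The $a_i$ are normalized random sign vectors of length $r$, drawn afresh for each cluster. The Gaussian matrix $B$ is shared by all clusters and has $D=r^{m-1}$ columns. The $m$-th moment tensor contains a copy of $B$ with squared norm about $1/D$, so an accurate learner must acquire about $dD$ nats about $B$. But a cluster reveals its own $a_i$ only weakly. A second-moment computation in the style of~\citep{ingster} shows that a cluster of size $n$ carries $O(n^m/D)$ nats. Balancing $ks^m/D$ against $dD$ gives the bound.

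\begin{remark}
The exponent $2-m/2$ explains why $\Psi$ has finitely many terms. For $m=2,3$ the bound grows with the cluster size, until one of the two constraints in~\eqref{eq:lowercond} binds. This produces the two minima in~\eqref{eq:psi}. For $m\ge4$ nothing is gained beyond $s=1$, and all these orders give the same term.
\end{remark}

\section{Case Studies}

\subsection{From $N^{-1/2}$ to $N^{-1}$}

\begin{corollary}[Labels square the risk]\label{cor:square}
If $k\le\sqrt N$, then $\Elupi\asymp d/N$, which is the rate for a single Gaussian. If Assumption~\ref{ass:dim} holds and $\sqrt{N/d}\le k\le\sqrt N$, then
\[
\Enever\asymp\sqrt{d/N},\qquad \Elupi\asymp d/N .
\]
For every $k$ we have $\Elupi\gtrsim\Enever^2$.
\end{corollary}
\begin{proof}
See Sec.~\ref{proof:cases}.
\end{proof}

For example, let $k=d=\sqrt N$. Then $\Ealways\gtrsim1$, $\Enever\asymp N^{-1/4}$ and $\Elupi\asymp N^{-1/2}$. The privileged model cannot be learned consistently, and yet the LUPI excess risk is polynomially smaller than that of both endpoints.

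At $k\asymp\sqrt{N/d}$ the quadratic gain in Hellinger loss needs no optimization. It suffices to use the classical unbiased estimate of a Gaussian density~\citep{ghurye} in each large cluster.

\begin{proposition}[A closed-form learner]\label{prop:closed}
Let
\[
\tilde p(x)=\sum_{j:\,n_j\ge2d}\frac{n_j}N\,\Normal\bigl(x;y_j,(1-1/n_j)I\bigr)+\sum_{j:\,n_j<2d}\frac{n_j}N\,\varphi(x).
\]
Then $\sup_{\theta\in\Theta}\E\,H^2(p_\theta,\tilde p)\lesssim d/N+(kd/N)^2$.
\end{proposition}
\begin{proof}
See Sec.~\ref{proof:cases}.
\end{proof}

\subsection{Many small clusters}

When $k=N$, labels are worth at most a constant factor. As the average cluster size $s=N/k$ grows, their value grows at a speed that depends on the dimension. In the next statement we display the sample size as an argument.

\begin{corollary}[Exchange rates]\label{cor:exchange}
Fix $\delta\in(0,1)\setminus\{1/5,1/3\}$. Let $N\to\infty$ with $d=N^{\delta+o(1)}$ and $1\le s=N/k=N^{o(1)}$. Then
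\[
\Elupi(N)\asymp\Enever\bigl(\lceil Ns^{\,j}\rceil\bigr),\qquad
j=\begin{cases}1,&\delta>1/3,\\ 2,&1/5<\delta<1/3,\\ 3,&\delta<1/5,\end{cases}
\]
with constants depending only on $(R,\delta)$.
\end{corollary}
\begin{proof}
See Sec.~\ref{proof:cases}.
\end{proof}

\subsection{Comparison with the log-partition gap}

Bokov et al.\ place a common prior $\pi$ on the parameters of both endpoints. At inverse temperature $N$ their indicator is
\[
\Delta Z=\log\int\prod_ip_\theta^*(X_i,Z_i)\,\pi(\dif\theta)-\log\int\prod_ip_\theta(X_i)\,\pi(\dif\theta).
\]
Since $p^*_\theta(x,z)\le p_\theta(x)$, we have $\Delta Z\le0$ for every prior and every sample. In fact $\Delta Z$ is the log posterior probability of the observed labels given $S$. The criterion $\Delta Z>0$ is therefore never met in this model, even where labels square the minimax risk. This does not contradict their theorems, which compare certificates for bounded losses. It does show that a positive gap is not necessary for PI to have a large value.

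\section{Conclusion}

We determined the minimax risk of learning an overlapping high-dimensional Gaussian mixture when its labels are available only in training. Labels can square the risk, and they can do no more. The gain comes from the averaging performed by the deployment map, and it cannot be read off from the excess risk of the always-PI oracle.

The analysis assumes a known common variance and a fixed radius. Our bounds on the never-PI baseline differ by a logarithm when $k<\sqrt{N/d}$. The learner of Definition~\ref{def:learner} solves convex programs over measures, and we make no claim about its running time. It remains open whether all of $\Psi$ can be attained in polynomial time, and how the value of labels decays as $R$ grows and the clusters separate.

\begin{thebibliography}{99}\small
\bibitem{ashtiani} H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian and Y.~Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J.~ACM}, 67, 2020.
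\bibitem{bokov} V.~Bokov, S.~Schmitt, V.~Dunjko and H.~Wang. Quantifying the value of privileged information using a PAC-Bayesian approach. arXiv:2609.12891, 2026.
\bibitem{castelli} V.~Castelli and T.~Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. \emph{IEEE Trans.\ Inform.\ Theory}, 42, 1996.
\bibitem{doss} N.~Doss, Y.~Wu, P.~Yang and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann.\ Statist.}, 51, 2023.
\bibitem{duchi} J.~Duchi and M.~Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.
\bibitem{ghurye} S.~Ghurye and I.~Olkin. Unbiased estimation of some multivariate probability densities and related functions. \emph{Ann.\ Math.\ Statist.}, 40, 1969.
\bibitem{imori} S.~Imori and H.~Shimodaira. An information criterion for auxiliary variable selection in incomplete data analysis. \emph{Entropy}, 21, 2019.
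\bibitem{ingster} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jung} B.~Jung and F.~Johansson. Efficient learning of nonlinear prediction models with time-series privileged information. \emph{NeurIPS}, 2022.
\bibitem{karlsson} R.~Karlsson, M.~Willbo, Z.~Hussain, R.~Krishnan, D.~Sontag and F.~Johansson. Using time-series privileged information for provably efficient learning of prediction models. \emph{AISTATS}, 2022.
\bibitem{kim} A.~Kim and A.~Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. \emph{Electron.\ J.\ Statist.}, 16, 2022.
\bibitem{klt} V.~Koltchinskii, K.~Lounici and A.~Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann.\ Statist.}, 39, 2011.
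\bibitem{kong} W.~Kong, R.~Somani, Z.~Song, S.~Kakade and S.~Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
\bibitem{lopezpaz} D.~Lopez-Paz, L.~Bottou, B.~Sch\"olkopf and V.~Vapnik. Unifying distillation and privileged information. \emph{ICLR}, 2016.
\bibitem{nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J.\ Optim.}, 19, 2009.
\bibitem{pechyony} D.~Pechyony and V.~Vapnik. On the theory of learning with privileged information. \emph{NeurIPS}, 2010.
\bibitem{sharoni} M.~Sharoni and S.~Sabato. On the capacity limits of privileged ERM. \emph{AISTATS}, 2023.
\bibitem{tian} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{tsybakov03} A.~Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem{tsybakov09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
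\bibitem{vandermeulen} R.~Vandermeulen and C.~Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann.\ Statist.}, 47, 2019.
\bibitem{vapnik} V.~Vapnik and A.~Vashist. A new learning paradigm: Learning using privileged information. \emph{Neural Networks}, 22, 2009.
\bibitem{vinayak} R.~Vinayak, W.~Kong, G.~Valiant and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
\bibitem{wangli} X.~Wang and Z.~Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.
\bibitem{wuyang} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann.\ Statist.}, 48, 2020.
\bibitem{yangbarron} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann.\ Statist.}, 27, 1999.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}

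We use four standard results.

\paragraph{Hermite polynomials~\citep{janson}.} Let $g\sim\Normal(0,I)$. The polynomials $\He_\alpha$ defined by $e^{\ip gw-|w|^2/2}=\sum_\alpha\He_\alpha(g)w^\alpha/\alpha!$ are orthogonal. They satisfy $\E\He_\alpha(g)^2=\alpha!$ and $\E\He_\alpha(u+g)=u^\alpha$. A polynomial $Q$ of degree $m$ satisfies $(\E Q(g)^4)^{1/2}\le3^m\,\E Q(g)^2$. Let $h_l$ be the orthonormal Hermite polynomials in one variable. Mehler's formula states that a standard Gaussian pair with correlation $\rho\in(-1,1)$ has density $\sum_l\rho^lh_l(x)h_l(y)$ relative to an independent pair. For such a pair $\E\,h_l(x)h_l(y)=\rho^l$, and this identity also holds for $\rho=\pm1$.

\paragraph{Fano's inequality (see~\citep{duchi}).} Let $B$ be a random parameter, $\tau(B)$ a Euclidean target and $\mathcal G$ an event determined by $B$. Suppose that $\Pr(\mathcal G,\,|\tau(B)-b|\le\varepsilon)\le e^{-L}$ for every fixed $b$. Then every estimator $\hat\tau$ satisfies
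\begin{equation}\label{eq:fano}
\Pr\bigl(\mathcal G,\,|\tau(B)-\hat\tau|\le\varepsilon\bigr)\le\frac{I(B;\text{data})+\log2}{L}.
\end{equation}
This is data processing, applied to the probability of this event under the joint law and under the product of its marginals.

\paragraph{Assouad's lemma~\citep{tsybakov09}.} Suppose that the law of the data is indexed by $\{\pm1\}^M$, and that laws at neighbouring vertices have KL divergence at most $1/2$. Then, at some vertex, any given estimator gets at least $M/4$ signs wrong in expectation.

\paragraph{The Yang--Barron bound~\citep{yangbarron}.} Suppose there are densities $q_1,\dots,q_M$ such that $\min_i\KL(p\Vert q_i)\le\varepsilon^2$ for every $p$ in a model. Then the minimax KL risk from $N$ examples is at most $\varepsilon^2+(\log M)/N$.

\subsection{Moments and the Deployed Loss}\label{proof:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
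Put $\Delta=G-G'$. For a symmetric tensor $\mathsf A$ of order $m$ with $|\mathsf A|=1$, let $Q=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\mathsf A_\alpha\He_\alpha$. Then $\E Q(u+g)=\ip{\mathsf A}{u^{\otimes m}}$ and $\E Q(g)^2=m!$. For $u\in\Ball$, a change of measure and Cauchy--Schwarz give
\[
\E Q(u+g)^2\le e^{R^2/2}\bigl(\E Q(g)^4\bigr)^{1/2}\le3^mm!\,e^{R^2/2}.
\]
Hence
\[
\ip{\mathsf A}{M_m(\Delta)}^2=\Bigl(\int Q\,p_\Delta\Bigr)^2
\le H^2(p_G,p_{G'})\cdot2\int Q^2(p_G+p_{G'})\le4\cdot3^mm!\,e^{R^2/2}H^2(p_G,p_{G'}).
\]
Maximizing over $\mathsf A$ proves the first inequality.

Let $\nu$ be the mean of $G'$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
p_{G'}(x)\ge\varphi(x)\,e^{\ip x\nu-R^2/2}\ge e^{-R^2/2}\varphi(x-\nu).
\end{equation}
Moreover $\int\varphi(x-u)\varphi(x-v)/\varphi(x-\nu)\dif x=e^{\ip{u-\nu}{v-\nu}}$. Therefore
\[
\KL(p_G\Vert p_{G'})\le\int\frac{p_\Delta^2}{p_{G'}}\le e^{R^2/2}\sum_{n\ge0}\frac1{n!}\Bigl|\int(u-\nu)^{\otimes n}\Delta(\dif u)\Bigr|^2 .
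\]
Expanding the tensor power and applying Cauchy--Schwarz bounds the squared norm by $2^n\sum_l\binom nlR^{2(n-l)}|M_l(\Delta)|^2$. The sum over $n$ is then at most $e^{2R^2}\|\Delta\|_K^2$.
\end{proof}

We will use the following consequence. Given a density estimator $\hat p$, choose a probability measure $\check G$ on $\Ball$ that minimizes $H(\hat p,p_{\check G})$. Then $H(p_G,p_{\check G})\le2H(p_G,\hat p)$, and so
\begin{equation}\label{eq:reduction}
|M_m(\check G)-M_m(G)|^2\le C(m,R)\,H^2(p_G,\hat p)\qquad\text{for every probability measure $G$ on $\Ball$.}
\end{equation}

\subsection{Splitting the Noise}\label{proof:noise}

\begin{lemma}\label{lem:noise}
In the setting of Theorem~\ref{thm:upper}, fix a stratum $J_s$ and $m\in\{2,3,4\}$. Then
\[
\sum_{j\in J_s}\frac{n_j}N\bigl(U_j-K(\mu_j,\cdot)\bigr)=V+W,
\]
where $V$ is a centred random element of $\mathcal H_K$ that depends only on $(y_j)_{j\in J_s}$, and
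\begin{align}
\E\|V\|_K^2&\lesssim\frac1{N^2}\sum_{l=1}^{m-1}d^{\,l}\sum_{j\in J_s}n_j^{2-l},\label{eq:V}\\
\E\sup_{\Ball}|W|&\lesssim\frac{s^{1-m/2}\bigl(\sqrt{kd}+d^{m/2}\bigr)+d}{N}.\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
Write $y_j=\mu_j+\sigma_jg_j$, with $\sigma_j=n_j^{-1/2}$ and $g_j$ standard Gaussian. Then $F_j=\sum_{l\ge0}F_{j,l}$, where
\[
F_{j,l}(v)=(2\sigma_j)^l\sum_{|\alpha|=l}\frac{\He_\alpha(g_j)}{\alpha!}\,v^\alpha e^{2\ip{\mu_j}v}
\]
and $F_{j,0}=K(\mu_j,\cdot)$. Define
\[
V=\sum_{j\in J_s}\frac{n_j}N\sum_{l=1}^{m-1}F_{j,l},\qquad
W=\sum_{j\in J_s}W_j,\qquad W_j=\frac{n_j}N\Bigl(U_j-\sum_{l=0}^{m-1}F_{j,l}\Bigr).
\]

\emph{Step 1: the Hilbert part.} The function $v\mapsto v^\alpha e^{2\ip\mu v}$ equals $2^{-|\alpha|}\partial_\mu^\alpha K(\mu,\cdot)$. It lies in $\mathcal H_K$, and its squared norm is $4^{-|\alpha|}\partial_u^\alpha\partial_v^\alpha K(u,v)$ at $u=v=\mu$. This is at most $C$ for $|\alpha|\le3$ and $\mu\in\Ball$. The variables $\He_\alpha(g_j)$ with $\alpha\ne0$ are centred and orthogonal, and $\sum_{|\alpha|=l}1/\alpha!=d^{\,l}/l!$. This gives~\eqref{eq:V}.

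\emph{Step 2: the mean of $W$.} Put $a=s^{1-m/2}/N$. Since $m\le4$, we have $a\ge1/(sN)$. Fix $j\in J_s$, a point $v\in\Ball$ and a unit vector $\omega$. Abbreviate $\sigma=\sigma_j$, and let
\[
\Gamma=1+|\ip{g_j}v|/R+|\ip{g_j}\omega|.
\]
Then $\E\Gamma^t\le(Ct)^{t/2}$ for $t\ge1$. Also $F_j(v)<e^{2R^2+2R\sigma\Gamma}$, so each fixed moment of $F_j(v)$ is bounded by a constant. If $\sigma\Gamma\le1$, then $F_j(v)<\Lambda_s$ and no clipping occurs near $v$. Hence
\[
0\le\E[F_j(v)-U_j(v)]\le\Lambda_s^{-1}\E\bigl[F_j(v)^2(\sigma\Gamma)^6\bigr]\lesssim s\sqrt{d/k}\;n_j^{-3}.
\]
Multiply by $n_j/N$ and sum over at most $k$ clusters, each with $n_j\ge s$. This gives
\begin{equation}\label{eq:bias}
\sup_{v\in\Ball}|\E W(v)|\lesssim\frac{\sqrt{kd}}{sN}\le a\sqrt{kd}.
\end{equation}

\emph{Step 3: one derivative.} Let $\xi_j=\partial_\omega W_j(v)$, which exists almost surely. Consider the entire function
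\[
f(\tau)=\bigl(2\ip{\mu_j}\omega+2\tau\ip{g_j}\omega-4\tau^2\ip v\omega\bigr)
\exp\bigl(2\ip{\mu_j}v+2\tau\ip{g_j}v-2\tau^2|v|^2\bigr).
\]
We have $f(\sigma)=\partial_\omega F_j(v)$, and the term of degree $l$ in the Taylor series of $f(\sigma)$ is $\partial_\omega F_{j,l}(v)$. On the complex disc $|\tau|\le2/\Gamma$ we have $|f|\le C$. Cauchy's estimate therefore gives $|\partial_\omega F_{j,l}(v)|\le C(\sigma\Gamma/2)^l$ for every $l$.

If $\sigma\Gamma\le1$, summing over $l\ge m$ gives $|\xi_j|\lesssim(n_j/N)(\sigma\Gamma)^m\le a\Gamma^m$. If $\sigma\Gamma>1$, the terms with $l<m$ obey the same bound, and $|\partial_\omega U_j(v)|\lesssim\sigma\Gamma\,U_j(v)\le(\sigma\Gamma)^2U_j(v)$. In both cases
\[
|\xi_j|\lesssim a\Gamma^m+\zeta,\qquad\zeta=N^{-1}\Gamma^2U_j(v)\,\mathbf 1\{\sigma\Gamma>1\}.
\]
The variable $\zeta$ is at most $\Lambda_s\Gamma^2/N$. Since the indicator is at most $(\sigma\Gamma)^{m-2}$, it is also at most $a\Gamma^mF_j(v)$.

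Let $q=2d$, and let $t$ be an integer with $2\le t\le q$. Use the second bound on $\zeta$ for two factors and the first for the remaining $t-2$. Cauchy--Schwarz then gives
\[
\E\zeta^t\le C^t\,t!\,a^2(\Lambda_s/N)^{t-2}.
\]
Moreover $\E(a\Gamma^m)^t\le a^t(Ct)^{mt/2}\le C^t\,t!\,a^2(aq^{m/2-1})^{t-2}$, with a larger $C$ in the last expression. Thus $\bar\xi_j=\xi_j-\E\xi_j$ satisfies
\[
\E|\bar\xi_j|^t\le t!\,a_0^2\,b^{t-2}\quad(2\le t\le q),\qquad a_0=Ca,\quad b=C\bigl(aq^{m/2-1}+\Lambda_s/N\bigr).
\]

\emph{Step 4: summing over clusters.} The $\bar\xi_j$ are independent and centred, and $q$ is even. For $0<\lambda\le1/(2b)$, the multinomial expansion gives
\[
\frac{\lambda^q}{q!}\,\E\Bigl(\sum_j\bar\xi_j\Bigr)^q\le\prod_j\Bigl(1+\sum_{t=2}^q\frac{\lambda^t\,\E|\bar\xi_j|^t}{t!}\Bigr)\le\exp(2k\lambda^2a_0^2).
\]
Choose $1/\lambda=2b+a_0\sqrt{k/q}$. Then $\|\sum_j\bar\xi_j\|_{L^q}\le e^2(2bq+a_0\sqrt{kq})$. Since $d\Lambda_s/N\lesssim d/N+a\sqrt{kd}$, this is at most
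\[
L:=C\bigl(a\sqrt{kd}+a\,d^{m/2}+d/N\bigr),
\]
uniformly in $v$ and $\omega$.

\emph{Step 5: chaining.} Let $\overline W=W-\E W$. Each $W_j$ is Lipschitz on $\Ball$ and vanishes at $0$. Integrating along segments and applying Minkowski's inequality gives $\|\overline W(v)-\overline W(v')\|_{L^q}\le L|v-v'|$.

For $i\ge0$ take an $R2^{-i}$-net of $\Ball$ with at most $(3\cdot2^i)^d$ points, starting with $\{0\}$. Link each point of net $i$ to a nearest point of net $i-1$. The expected maximum of the absolute increments along these links is at most
\[
(3\cdot2^i)^{d/q}\,LR\,2^{1-i}=2\sqrt3\,LR\,2^{-i/2}.
\]
Summing over $i$ and using continuity gives $\E\sup_\Ball|\overline W|\lesssim L$. Together with~\eqref{eq:bias}, this proves~\eqref{eq:W}.
\end{proof}

\subsection{Risk of the Learner}\label{proof:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G_s=\sum_{j\in J_1\cup\dots\cup J_s}(n_j/N)\delta_{\mu_j}$ and $\Delta_s=\hat G_s-G_s$, with $G_{1/2}=\Delta_{1/2}=0$. The measure $G_s$ is feasible in~\eqref{eq:objective}, so first-order optimality gives
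\[
\ip{\hat G_s-\hat G_{s/2}}{\Delta_s}_K\le\int\sum_{j\in J_s}\frac{n_j}NU_j\dif\Delta_s .
\]
Subtract $\ip{G_s-G_{s/2}}{\Delta_s}_K$ from both sides, and apply Lemma~\ref{lem:noise} with any $m=m(s)\in\{2,3,4\}$. The total variation norm of $\Delta_s$ is at most $2\eta_s$, so
\[
\|\Delta_s\|_K^2\le\ip{\Delta_{s/2}+V}{\Delta_s}_K+2\eta_s\sup_\Ball|W| .
\]
It follows that $\|\Delta_s\|_K^2\le\|\Delta_{s/2}+V\|_K^2+4\eta_s\sup_\Ball|W|$. The element $V$ is centred and independent of $\Delta_{s/2}$. Therefore
\begin{equation}\label{eq:recursion}
\E\|\Delta_s\|_K^2\le\E\|\Delta_{s/2}\|_K^2+\E\|V\|_K^2+4\eta_s\,\E\sup_\Ball|W| .
\end{equation}

We next record three bounds on the masses:
\begin{equation}\label{eq:masses}
\eta_s\le\frac{2ks}N,\qquad\sum_s\eta_s\le8,\qquad\sum_s\frac{\eta_s}s\le\frac{5k}N .
\end{equation}
The first holds for $s<\bar s$ because the clusters involved have size less than $2s$. It holds for $s=\bar s$ because $\bar s\ge N/k$. The second follows from the first and $\bar s<2N/k$. For the third, a cluster in $J_{s'}$ contributes at most $\sum_{s\ge s'}2s'/(Ns)\le4/N$ to the terms with $s<\bar s$, and the last term is $1/\bar s\le k/N$.

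Now sum~\eqref{eq:recursion} over $s$. For any choice of the $m(s)$, the terms with $l=1$ in~\eqref{eq:V} and the terms $d/N$ in~\eqref{eq:W} contribute $O(d/N)$ in total. Taking $m(s)=2$ for all $s$ gives
\begin{equation}\label{eq:first}
\E\|\Delta_{\bar s}\|_K^2\lesssim\frac dN+\frac{\sqrt{kd}}N .
\end{equation}
Alternatively, fix a real $s_0>0$. Take $m(s)=3$ for $s\le s_0$ and $m(s)=4$ for $s>s_0$. By~\eqref{eq:masses}, the remaining contributions are bounded, up to constants, as follows.
\begin{itemize}
\item The terms with $l=2$ in~\eqref{eq:V} give $kd^2/N^2$.
\item The terms with $l=3$ in~\eqref{eq:V} give $kd^3/(s_0N^2)$, and are absent if $s_0\ge\bar s$.
\item The suprema with $m(s)=3$ form a geometric sum and give $k\sqrt{s_0}\,(\sqrt{kd}+d^{3/2})/N^2$.
\item The suprema with $m(s)=4$ give $k(\sqrt{kd}+d^2)/N^2$.
\end{itemize}
Hence
\[
\E\|\Delta_{\bar s}\|_K^2\lesssim\frac dN+\frac{kd^2}{N^2}+\Psi_4
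+\frac{k\sqrt{s_0}\,(\sqrt{kd}+d^{3/2})}{N^2}+\frac{kd^3}{s_0N^2}\,\mathbf 1\{s_0<\bar s\}.
\]
If $k\le d^2$, take $s_0=d$. The last two terms are then $O(kd^2/N^2)$. If $k>d^2$, then $d^{3/2}\le\sqrt{kd}$. In this case the choice $s_0=(d^5/k)^{1/3}$ makes the last two terms $O((kd)^{4/3}/N^2)$, and the choice $s_0=\bar s$ makes them $O(k\sqrt d/N^{3/2})$. So in all cases
\begin{equation}\label{eq:second}
\E\|\Delta_{\bar s}\|_K^2\lesssim\frac dN+\frac{kd^2}{N^2}+\Psi_3+\Psi_4 .
\end{equation}
The bounds~\eqref{eq:first} and~\eqref{eq:second} concern the same estimator. The smaller of their right-hand sides is at most $\Psi$.
\end{proof}

\subsection{Information in One Cluster}\label{proof:info}

Fix integers $m\ge2$ and $1\le r\le d'$, and put $D=r^{m-1}$. Let $B$ be a $d'\times D$ matrix with independent $\Normal(0,1/d')$ entries. Independently, let $a_1,\dots,a_{m-1}$ be independent and uniform on $\{\pm r^{-1/2}\}^r$. Define
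\begin{equation}\label{eq:ensemble}
x=a_1\otimes\dots\otimes a_{m-1}\in\R^D,\qquad u=(a_1,\dots,a_{m-1},Bx).
\end{equation}
Then $|x|=1$ and $\E\,xx^\top=I/D$. The vector $Bx\sim\Normal(0,I/d')$ is independent of $(a_i)_{i<m}$.

\begin{lemma}\label{lem:info}
Let $y=u+t^{-1/2}g$, where $g$ is an independent standard Gaussian vector. If $0<t\le n$ and $n\ge1$, then
\[
I(B;y)\le2\cdot8^{m-1}\,n^m/D .
\]
\end{lemma}

\begin{proof}
Revealing the $a_i$ gives $I(B;y)\le\frac{d'}2\log(1+t/d')\le n/2$. This proves the claim if $n>r/8$. We may therefore assume that $\varepsilon:=n/r\le1/8$.

\emph{Step 1: a second moment.} Write $y=(y^a,y^b)$, where $y^b$ is the block that contains $Bx$. Let $P_B$ be the density of $y$ given $B$. Its average $Q=\E P_B$ factorizes as $Q_a(y^a)Q_b(y^b)$, where $Q_b$ is the density of $\Normal(0,(1/t+1/d')I)$. By Jensen's inequality,
\[
I(B;y)\le\log\E\int P_B^2/Q .
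\]
Let $\varphi_t$ be the density of $\Normal(0,I/t)$. Then $P_B(y)=Q_a(y^a)\,\E_x[\varphi_t(y^b-Bx)\mid y^a]$. Let $(a_i,x)$ and $(a_i',x')$ be two conditionally independent draws given $y^a\sim Q_a$, independent of $B$. We obtain
\[
\E\int\frac{P_B^2}Q=\E\int\frac{\varphi_t(z-Bx)\,\varphi_t(z-Bx')}{Q_b(z)}\dif z .
\]
Given $x,x'$, the expectation factorizes over the $d'$ rows of $B$. In one row, the standardized entries $b,b'$ of $Bx$ and $Bx'$ have correlation $\ip x{x'}$. Put $\lambda=t/(t+d')\le1/2$, which is the squared correlation between a signal entry and its noisy observation. By Mehler's formula the one-dimensional integral equals $\sum_l\lambda^lh_l(b)h_l(b')$. Its mean is $(1-\lambda\ip x{x'})^{-1}$. Since $-\log(1-z)\le z+z^2$ for $|z|\le1/2$,
\begin{equation}\label{eq:chisq}
\E\int\frac{P_B^2}Q=\E\bigl(1-\lambda\ip x{x'}\bigr)^{-d'}\le\E\exp\bigl(\alpha_0\ip x{x'}+\beta_0\ip x{x'}^2\bigr).
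\end{equation}
Here $\alpha_0=d'\lambda$ and $\beta_0=d'\lambda^2$ both lie in $[0,n]$.

\emph{Step 2: one overlap.} We have $\ip x{x'}=\rho_1\cdots\rho_{m-1}$, where the overlaps $\rho_i=\ip{a_i}{a_i'}$ are i.i.d. Each is an average of $r$ i.i.d.\ signs. Let $\bar\rho$ be their mean. This is the second moment of the posterior mean of a uniform sign observed at signal-to-noise ratio $t/r$. With $\gamma\sim\Normal(0,1)$,
\[
0\le\bar\rho=\E\tanh\bigl(t/r+\sqrt{t/r}\,\gamma\bigr)\le t/r\le\varepsilon ,
\]
because $\tanh$ is odd and $1$-Lipschitz.

By Hoeffding's lemma, $\zeta=\rho_1-\bar\rho$ satisfies $\E e^{z\zeta}\le e^{z^2/(2r)}$. For $\alpha\in\R$ and $0\le\beta\le r/8$, it follows that
\[
\E e^{\alpha\zeta+2\beta\zeta^2}=\E e^{(\alpha+2\sqrt\beta\,\gamma)\zeta}
\le\E e^{(\alpha+2\sqrt\beta\,\gamma)^2/(2r)}
=\frac{\exp\bigl(\frac{\alpha^2}{2r(1-4\beta/r)}\bigr)}{\sqrt{1-4\beta/r}}\le e^{(\alpha^2+4\beta)/r}.
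\]
Since $\rho_1^2\le2\bar\rho^2+2\zeta^2$, we get
\begin{equation}\label{eq:onestep}
\log\E\exp(\alpha\rho_1+\beta\rho_1^2)\le\alpha\bar\rho+2\beta\bar\rho^2+(\alpha^2+4\beta)/r .
\end{equation}

\emph{Step 3: iteration.} Let $0\le\alpha,\beta\le n$. Let $\Pi\in[-1,1]$ be the product of the overlaps other than $\rho_1$. Conditionally on $\Pi$, apply~\eqref{eq:onestep} with parameters $(\alpha\Pi,\beta\Pi^2)$. This gives
\[
\E\bigl[\exp(\alpha\rho_1\Pi+\beta\rho_1^2\Pi^2)\,\big|\,\Pi\bigr]\le\exp(\alpha'\Pi+\beta'\Pi^2),\qquad
\alpha'=\alpha\bar\rho,\quad\beta'=2\beta\bar\rho^2+\frac{\alpha^2+4\beta}r .
\]
Each of $\bar\rho$, $\alpha/r$ and $1/r$ is at most $\varepsilon$. Hence $\max\{\alpha',\beta'\}\le7\varepsilon\max\{\alpha,\beta\}\le n$, and the step can be repeated. After all $m-1$ overlaps have been integrated out, the logarithm of~\eqref{eq:chisq} is at most $2n(7\varepsilon)^{m-1}=2\cdot7^{m-1}n^m/D$.
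\end{proof}

\subsection{Lower Bound of Order $m$}\label{proof:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $m$. Let $C_m\ge1$ be a large constant, fixed below, and put $D_0=(C_mks^m/d)^{1/2}\ge1$. Let $r$ be the least positive integer with $D:=r^{m-1}\ge D_0$. Then $D\le2^{m-1}D_0$. If $c_m$ is small enough in terms of $C_m$, condition~\eqref{eq:lowercond} gives
\[
r\le d/(2m),\qquad256D\le k-1 .
\]
Put $d'=\lfloor d/2\rfloor$. Then $r\le d'$ and $(m-1)r+d'\le d$.

\emph{The prior.} Draw one matrix $B$. For each $j<k$ draw $(x_j,u_j)$ as in~\eqref{eq:ensemble}, with fresh sign vectors. Pad $u_j$ with zeros to length $d$, and set
\[
\mu_j=\kappa u_j,\qquad w_j=s/N,\qquad\text{where }\kappa=\min\{R,1\}/\sqrt{m+3}.
\]
The last cluster has mean $0$ and the remaining weight, which is nonnegative because $s\le N/k$. The parameter lies in $\Theta$ whenever $|Bx_j|\le2$ for all $j$. By the Chernoff bound for $\chi^2_{d'}$, this fails with probability at most $ke^{-d'/2}$. Since $k\le d^A$, that is at most $1/4$ for $d\ge d_m$.

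\emph{Information.} The labels are independent of the means. Given the labels, the cluster averages $y_j$ are sufficient, and they are conditionally independent given $B$. Apply Lemma~\ref{lem:info} to $y_j/\kappa$ with $t=\kappa^2n_j$ and $n=n_j$. The padded coordinates, the empty clusters and the last cluster carry no information. Each $n_j$ with $j<k$ is binomial with mean $s\ge1$, so $\E n_j^m\le Cs^m$. Therefore
\[
I(B;S^*)\le\sum_{j<k}\frac{2\cdot8^{m-1}\,\E n_j^m}D\le\frac{Cks^m}D\le\frac{C\,dD}{C_m}.
\]
Fix $C_m$ and $d_m$ so large that $I(B;S^*)+\log2\le d'D/8$.

\emph{The target.} Consider the block of $M_m(G)$ whose first $m-1$ indices range over the coordinates of $a_1,\dots,a_{m-1}$, in that order, and whose last index ranges over those of $Bx$. As a $d'\times D$ matrix, this block equals $\eta\kappa^mY$, where
\[
\eta=\frac{(k-1)s}N,\qquad Y=\frac1{k-1}\sum_{j<k}Bx_jx_j^\top .
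\]
Given $B$, the summands are i.i.d.\ with mean $B/D$. Their expected squared norm is $\E|Bx_j|^2=1$. Hence $\E|Y-B/D|^2\le1/(k-1)$, and Markov's inequality gives
\[
\Pr\bigl(|Y-B/D|>\tfrac18D^{-1/2}\bigr)\le\frac{64D}{k-1}\le\frac14 .
\]
Among all balls of a given radius, the centred one has the largest Gaussian measure. So for every fixed matrix $b$,
\[
\Pr\bigl(|B/D-b|\le\tfrac14D^{-1/2}\bigr)\le\Pr\bigl(\chi^2_{d'D}\le d'D/16\bigr)\le(e/16)^{d'D/2}\le e^{-d'D/2}.
\]
By~\eqref{eq:fano}, every estimator $\hat Y$ satisfies $\Pr(|\hat Y-B/D|\le\frac14D^{-1/2})\le1/4$.

\emph{Conclusion.} Combine the three bounds of $1/4$. With probability at least $1/4$, we have both $\theta\in\Theta$ and $|\hat Y-Y|\ge\frac18D^{-1/2}$. Given a density estimator $\hat p$, apply this to the corresponding block of $M_m(\check G)$ divided by $\eta\kappa^m$. By~\eqref{eq:reduction},
\[
\sup_{\theta\in\Theta}\E\,H^2(p_\theta,\hat p)\gtrsim\frac{\eta^2}D\gtrsim\Bigl(\frac{ks}N\Bigr)^2\sqrt{\frac d{ks^m}}=\Psi_4\,s^{2-m/2}.
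\]
Decreasing $c_m$ if necessary completes the proof.
\end{proof}

\subsection{Endpoint Risks}\label{proof:endpoints}

The empirical mixing measure $G_N=N^{-1}\sum_i\delta_{\mu_{Z_i}}$ is an average of $N$ i.i.d.\ elements of $\mathcal H_K$ with mean $G$ and squared norm at most $e^{2R^2}$. Hence
\begin{equation}\label{eq:empirical}
\E\|G_N-G\|_K^2\le e^{2R^2}/N .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:endpoints}]
\emph{The always-PI endpoint.} Take equal weights and means $\mu_j\in\{\pm h\}^d$, with $h^2=\min\{R^2/d,\,k/(4N)\}$. Flipping one sign changes the law of $S^*$ by $2Nh^2/k\le1/2$ in KL divergence. Moreover
\[
H^2(p^*_\theta,p^*_{\theta'})=\frac2k\sum_j\bigl(1-e^{-|\mu_j-\mu_j'|^2/8}\bigr)\gtrsim\frac1k\sum_j|\mu_j-\mu_j'|^2 .
\]
Decode an estimator to the vertex nearest in $H$. Assouad's lemma gives a risk of order at least $dh^2\asymp\min\{1,kd/N\}$. On the submodel with a single cluster the three problems coincide. So the same argument gives, without Assumption~\ref{ass:dim},
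\begin{equation}\label{eq:parametric}
\Enever\ge\Elupi\gtrsim d/N .
\end{equation}

\emph{Never-PI upper bounds.} Treat every example as its own cluster, and apply Theorem~\ref{thm:upper} conditionally on the unseen labels. For $k=N$ we have $\Psi\le4\sqrt{d/N}$. With~\eqref{eq:empirical} and Lemma~\ref{lem:moments}, this gives $\Enever\lesssim\sqrt{d/N}$.

Next, round the means to an $(R/N)$-net of $\Ball$ and the weights to a $(1/N)$-net of the simplex in $\ell_1$. This leaves at most $(3N)^{k(d+1)}$ mixtures, and it moves $G$ by $O(1/N)$ in $\|\cdot\|_K$. Lemma~\ref{lem:moments} and the Yang--Barron bound give $\Enever\lesssim kd\log(3N)/N$.

\emph{Never-PI lower bound.} If $k=1$, or if $d$ is below a constant depending on $A$, then $k$ is bounded and~\eqref{eq:parametric} suffices. Otherwise let $\ell=\min\{k-1,\lfloor\sqrt{N/d}\rfloor\}\ge1$. It is enough to show that $\Enever\gtrsim\ell d/N$.

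Let $u=(u_1,\dots,u_\ell)$ consist of i.i.d.\ uniform unit vectors. Put $\kappa=\min\{R,1\}$ and
\[
G=(1-\eta)\delta_0+\frac\eta\ell\sum_i\delta_{\kappa u_i},\qquad\eta=c_0\,\ell\sqrt{d/N}\le1,
\]
where $c_0\in(0,1)$ is a small constant. By Lemma~\ref{lem:moments} and the independence of the $u_i$,
\[
I(u;S)\le N\,\E\KL(p_G\Vert p_{\E G})\le CN\eta^2/\ell=Cc_0^2\,\ell d .
\]

Let $n=4\lceil A\rceil+4$, so that $\ell d^{-n/4}\le1/2$. Let $m=2n+1$ and $\tau(u)=\sum_iu_i^{\otimes m}$. Call $u$ \emph{good} if $|\ip{u_i}{u_j}|\le d^{-1/4}$ for all $i\ne j$. For a fixed unit vector $v$ we have $\Pr(|\ip{u_1}v|>t)\le2e^{-dt^2/2}$. So $u$ is good with probability at least $3/4$ when $d$ is large.

Let $u$ and $v$ be good configurations. Then $|\tau(u)|^2$ and $|\tau(v)|^2$ are at least $\ell/2$. The Gram matrix of the tensors $v_j^{\otimes n}$ has operator norm at most $3/2$, so $\sum_j\ip{u_i}{v_j}^{2n}\le3/2$ for each $i$. Therefore
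\[
\ip{\tau(u)}{\tau(v)}\le\frac32\sum_i\max_j|\ip{u_i}{v_j}| .
\]
Suppose that at most $\ell/12$ of these maxima exceed $1/12$. Then the right-hand side is at most $\ell/4$, and $|\tau(u)-\tau(v)|^2\ge\ell/2$. For fixed $v$, the probability that more than $\ell/12$ of them exceed $1/12$ is at most
\[
2^\ell\bigl(2\ell e^{-d/288}\bigr)^{\ell/12}\le e^{-c\ell d}
\]
for large $d$. A ball of radius $\sqrt\ell/3$ has diameter less than $\sqrt{\ell/2}$. It follows that $\Pr(u\text{ good},\,|\tau(u)-b|\le\sqrt\ell/3)\le e^{-c\ell d}$ for every $b$.

For small $c_0$ and large $d$, inequality~\eqref{eq:fano} now shows that every estimator of $\tau(u)$ errs by more than $\sqrt\ell/3$ with probability at least $1/2$. Since $M_m(G)=\eta\kappa^m\tau(u)/\ell$, the reduction~\eqref{eq:reduction} gives a risk of order at least $\eta^2/\ell=c_0^2\,\ell d/N$.
\end{proof}

\subsection{Minimax Risk with Privileged Labels}\label{proof:main}

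\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} At most $k$ labels occur, and $\Psi$ is increasing in $k$. Theorem~\ref{thm:upper}, applied conditionally on the labels, gives $\E\|\hat G-G_N\|_K^2\lesssim\Psi$. By~\eqref{eq:empirical} and Lemma~\ref{lem:moments}, $\E\KL(p_\theta\Vert p_{\hat G})\lesssim\Psi$.

\emph{Lower bound.} By~\eqref{eq:parametric}, $\Elupi\gtrsim\Psi_1$. Since $k\le N$, each of $\Psi_2,\Psi_3,\Psi_4$ is at most $\sqrt{kd}/N$. So nothing more is needed if $k\le Ld$, where $L$ is a large constant depending on $(R,A)$. Assume that $k>Ld$. As $k\le d^A$, this forces $d$ to be as large as the three applications of Theorem~\ref{thm:lower} below require. Note that
\[
\Psi_2=\Psi_4\,\min\bigl\{N/k,\,(d^3/k)^{1/2}\bigr\},\qquad
\Psi_3=\Psi_4\,\min\bigl\{N/k,\,(d^5/k)^{1/3}\bigr\}^{1/2}.
\]

\emph{The term $\Psi_4$.} Take $s=1$ and $m=\lceil A\rceil+1$, so that $d^{m-1}\ge k$. Condition~\eqref{eq:lowercond} reads $kd\ge1/c_m$, which holds. Hence $\Elupi\gtrsim\Psi_4$.

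\emph{The term $\Psi_2$.} Take $m=2$ and $s=\min\{N/k,(c_2d^3/k)^{1/2}\}$, so that $\Psi_2\asymp\Psi_4\,s$. If $s\ge1$, then~\eqref{eq:lowercond} holds and $\Elupi\gtrsim\Psi_2$. If $s<1$, then $\Psi_2\lesssim\Psi_4$.

\emph{The term $\Psi_3$.} If $k\le d^2$, then $\Psi_3\le\Psi_2$, by comparing the two minima in~\eqref{eq:psi} entry by entry. If $k>d^2$, take $m=3$ and $s=\min\{N/k,(c_3d^5/k)^{1/3}\}$, so that $\Psi_3\asymp\Psi_4\sqrt s$. If $s\ge1$, then~\eqref{eq:lowercond} holds and $\Elupi\gtrsim\Psi_3$. If $s<1$, then $\Psi_3\lesssim\Psi_4$.
\end{proof}

\subsection{Case Studies}\label{proof:cases}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Let $k\le\sqrt N$. If $d\ge\sqrt N$, then $\sqrt{kd}/N\le d/N$. Otherwise $kd^2/N^2\le d/N$. So $\Psi_2\le d/N$. Both $\Psi_3$ and $\Psi_4$ are at most $k\sqrt d/N^{3/2}\le d/N$. The first two claims now follow from Theorem~\ref{thm:main}, \eqref{eq:parametric} and Proposition~\ref{prop:endpoints}. The last follows from $\Elupi\gtrsim d/N$ and $\Enever\lesssim\sqrt{d/N}$.
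\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Let $\nu$ be the mean of $G$, and put $\|f\|_\nu^2=\int f^2/\varphi(\cdot-\nu)$. By~\eqref{eq:jensen},
\[
H^2(p_\theta,\tilde p)\le\int\frac{(p_\theta-\tilde p)^2}{p_\theta}\le e^{R^2/2}\|p_\theta-\tilde p\|_\nu^2 .
\]
For $u\in\Ball$ we have $\|\varphi(\cdot-u)\|_\nu^2=e^{|u-\nu|^2}\le e^{4R^2}$. Hence $\E\|p_{G_N}-p_\theta\|_\nu^2\lesssim1/N$.

It remains to bound $\tilde p-p_{G_N}$, conditionally on the labels. The clusters with $n_j<2d$ have total weight at most $2kd/N$, so their part has squared norm $O((kd/N)^2)$. For any other cluster put $\sigma^2=1/n_j\le1/(2d)$, and let $q_j$ be the density of $\Normal(y_j,(1-\sigma^2)I)$. Then $\E q_j=\varphi(\cdot-\mu_j)$ and $\|q_j\|_\nu^2=(1-\sigma^4)^{-d/2}e^{|y_j-\nu|^2/(1+\sigma^2)}$. Integrating over $y_j$ gives
\[
\E\|q_j-\E q_j\|_\nu^2=(1-\sigma^2)^{-d}\,e^{|\mu_j-\nu|^2/(1-\sigma^2)}-e^{|\mu_j-\nu|^2}\lesssim d/n_j .
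\]
By independence, these clusters contribute at most $C\sum_j(n_j/N)^2d/n_j\le Cd/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exchange}]
For large $N$, Assumption~\ref{ass:dim} holds with $A=2/\delta$. Substituting $k=N/s$ gives
\[
\Psi_2=\min\Bigl\{\sqrt{\frac d{Ns}},\,\frac{d^2}{Ns}\Bigr\},\qquad
\Psi_3=\min\Bigl\{\sqrt{\frac d{Ns^2}},\,\frac{d^{4/3}}{N^{2/3}s^{4/3}}\Bigr\},\qquad
\Psi_4=\sqrt{\frac d{Ns^3}} .
\]
If $\delta>1/3$, the minimum in $\Psi_2$ is attained by its first entry. If $\delta<1/3$, then $\Psi_2$ is polynomially smaller than $\sqrt{d/N}$. The same dichotomy holds for $\Psi_3$ with threshold $1/5$. The term $\Psi_1$ is always polynomially smaller than $\sqrt{d/N}$. Thus $\Elupi(N)\asymp\sqrt{d/(Ns^j)}$. Since $k\ge\sqrt{\lceil Ns^j\rceil/d}$ for large $N$, Proposition~\ref{prop:endpoints} gives the same order for $\Enever(\lceil Ns^j\rceil)$.
\end{proof}

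\end{document}
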